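# A short proof for source sink flows with capacity bought in batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $d$ units must be routed from a source to a sink, with nonnegative costs both for flow and for capacity, and that capacity is sold in batches of size $C$. Chopra, Gilboa and Sastry showed that when $d=kC+r$ with $0<r<C$, a shortest path in a graph on $(2k+1)$-tuples of nodes yields an optimal solution. The problem is therefore polynomially solvable for bounded $\lfloor d/C\rfloor$. We give a short, self-contained proof of their theorem, in which one averaging step replaces the structural analysis of extreme optimal solutions. For integer $C$ and $d$, the argument also gives their theorem for two batch sizes, $1$ and $C$, and extends it to nonnegative flow costs.

*Keywords:* Min cost flow; Network design; Integer programming

## 1. Introduction

An instance of the one-facility, one-commodity network design problem (OFOC) consists of a directed graph $G=(V,A)$, distinct nodes $s$ and $t$, a demand $d>0$ and a batch size $C>0$. On arc $a$, a unit of flow costs $p_a\ge 0$ and a batch of $C$ units of capacity costs $w_a\ge 0$. One must choose a whole number $y_a$ of batches for each arc, and a flow $f\le Cy$ of value $d$ from $s$ to $t$, so as to minimize $p\cdot f+w\cdot y$.

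Without flow costs this is a shortest path problem, as Magnanti and Mirchandani [7] showed. Chopra, Gilboa and Sastry [3] proved that flow costs make it NP-hard. Their main theorem [3, Theorem 3.1] reduces it to a shortest path problem in an auxiliary graph $H$, whose size is polynomial for bounded $k=\lfloor d/C\rfloor$. Sastry [8] later gave an $O(|V|^3 3^{|V|})$ algorithm based on bipartite matching (we have seen only the abstract of that paper). We know of no proof of the main theorem other than the original one.

That proof has three stages. The first selects an optimal solution with the fewest partly filled arcs, shows that these arcs form a single path, and determines their flows modulo $C$. The second decomposes the flow into $2k+1$ paths, using two auxiliary multigraphs, a three-way classification of nodes and Menger's theorem. The third combines these paths into one path of $H$.

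In this paper we replace the first two stages by an average. Once the capacities are fixed, $f/C$ is a convex combination of integral flows of values $k$ and $k+1$, and we keep the cheapest flow of each value. This says nothing about where the partly filled arcs lie, but the theorem does not need that information. For the third stage we load the arcs one at a time in topological order. This requires no path decomposition, and it also repairs a gap in the original argument (see Remark 2.2).

The graph $H$ and the form of the solution in Proposition 2.1 are due to [3], and our tools are classical. Writing a flow as an average of integral flows is the basis of flow rounding (see, for instance, [6]). The underlying fact, that with integer capacities the minimum flow cost is linear between consecutive integer flow values, is familiar from the successive shortest path method [1]. Moving tokens in topological order comes from the pebbling game of Fortune, Hopcroft and Wyllie [5]. Tokens that share the cost of an arc appear in Feldman and Ruhl [4] and in Chitnis et al. [2]. Our contribution is the observation that these tools suffice.

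Section 2 contains the complete proof for OFOC. In Section 3 we deduce the corresponding theorem for two facilities. No result of [3] is used in either proof.

We assume that $t$ is reachable from $s$ and that $G$ has no loops or parallel arcs. (Parallel arcs are permitted in Section 2.1.) Let $\delta^+(j)$ and $\delta^-(j)$ be the sets of arcs leaving and entering node $j$, and write $g(B)=\sum_{a\in B}g_a$. A *flow of value* $|g|$ is a vector $g\in\mathbb R_+^A$ for which $g(\delta^+(j))-g(\delta^-(j))$ equals $|g|$ at $s$, $-|g|$ at $t$, and $0$ elsewhere. A flow is *acyclic* if the arcs on which it is positive contain no directed cycle.

## 2. Solving OFOC for bounded $\lfloor d/C\rfloor$

The cheapest way to carry $f_a$ units on arc $a$ is to buy $\lceil f_a/C\rceil$ batches. OFOC thus asks for a flow of value $d$ that minimizes

$$c(f)=\sum_{a\in A}c_a(f_a),\qquad\text{where}\quad c_a(q)=p_aq+w_a\lceil q/C\rceil .$$

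For all $q,q'\ge 0$ we have

$$c_a(0)=0,\qquad c_a(q)\le c_a(q+q')\le c_a(q)+c_a(q'). \tag{1}$$

If $C$ divides $d$, it is optimal to send everything along a shortest path for the lengths $p_a+w_a/C$, because $c_a(q)\ge(p_a+w_a/C)q$ with equality at multiples of $C$. As in [3], we therefore assume from now on that

$$d=kC+r,\qquad k\in\mathbb Z_+,\qquad 0<r<C.$$

### 2.1. Structure of a cheapest flow

We begin with the standard integrality property of flows (see [1]), and include its proof for completeness.

**Lemma 2.1.** *For $y\in\mathbb Z_+^A$, let $Q$ be the polytope of flows $g\le y$ with $k\le |g|\le k+1$. Every vertex of $Q$ is integral.*

**Proof.** Given $g\in Q$, add a new arc from $t$ to $s$ carrying $|g|$. Flow is now conserved everywhere, so no node meets exactly one arc with fractional flow. If $g$ is not integral, the fractional arcs therefore contain a cycle, ignoring direction. All bounds are integers, so a small amount can be pushed around this cycle either way without leaving $Q$. Hence $g$ is not a vertex. $\square$

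**Proposition 2.1.** *For every flow $f$ of value $d$, there are integral flows $x$ of value $k$ and $z$ of value $k+1$ such that*

$$f'=(C-r)x+rz$$

*is acyclic and $c(f')\le c(f)$.*

**Proof.** Removing flow from directed cycles does not raise the cost, so we may assume that $f$ is acyclic. Put $y_a=\lceil f_a/C\rceil$. Then $f/C$ lies in the polytope $Q$ of Lemma 2.1, so it is a convex combination of integral flows $g\le y$, each of value $k$ or $k+1$. Since $f/C$ has value $k+r/C$, the terms of value $k+1$ have total weight $r/C$, and those of value $k$ have total weight $1-r/C$.

Let $x$ minimize $p\cdot g$ among the terms of value $k$, and let $z$ do so among the terms of value $k+1$. Then

$$p\cdot f'=(C-r)\,p\cdot x+r\,p\cdot z\le p\cdot f,\qquad f'\le (C-r)y+ry=Cy .$$

Hence $c(f')\le p\cdot f+w\cdot y=c(f)$. Also, $f'\le Cy$ shows that $f'$ vanishes wherever $f$ does, so $f'$ is acyclic. $\square$

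### 2.2. Shortest path algorithm for OFOC

We describe the auxiliary graph $H$ of [3] in terms of $2k+1$ tokens. Tokens $1,\dots,k$ are of *type 1* and carry $C-r$ units each. Tokens $k+1,\dots,2k+1$ are of *type 2* and carry $r$ units each. Together they carry $d$ units.

A node of $H$ is a tuple $u\in V^{2k+1}$, where $u(i)$ is the position of token $i$. There is an arc $e=(u,v)$ in $H$ whenever, for every $i$, either $u(i)=v(i)$ or $(u(i),v(i))\in A$. In the latter case token $i$ *crosses* that arc of $G$. Let $f^e_a$ be the total amount carried by the tokens that cross $a$ in the move $e$. The length of $e$ is

$$b_e=c(f^e).$$

Finally, let $s_H=(s,\dots,s)$ and $t_H=(t,\dots,t)$.

**Theorem 2.1** (Chopra, Gilboa and Sastry). *Let $d=kC+r$ with $0<r<C$. Let $P^*$ be a shortest path from $s_H$ to $t_H$ in $H$, and let $P_i^*(a)$ be the number of times token $i$ crosses $a$ along $P^*$. Set*

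$$f_a^*=(C-r)\sum_{i=1}^{k}P_i^*(a)+r\sum_{i=k+1}^{2k+1}P_i^*(a),\qquad y_a^*=\lceil f_a^*/C\rceil .$$

*Then $(y^*,f^*)$ is optimal for OFOC, and its cost equals the length $b(P^*)$.*

**Proof.** Every token walks from $s$ to $t$, so $f^*$ is a flow of value $d$. Since $f^*=\sum_{e\in P^*}f^e$, (1) gives $c(f^*)\le b(P^*)$.

Now let $f$ be any flow of value $d$, and take $x$, $z$ and $f'$ from Proposition 2.1. Since $f'$ is acyclic, we can list the arcs with $f'_a>0$ in a topological order of their tails. At each node, the entering arcs then precede the leaving arcs. Start with all tokens at $s$. For each listed arc $a$ in turn, send $x_a$ tokens of type 1 and $z_a$ tokens of type 2 across $a$ in a single move, leaving all other tokens in place.

The required tokens are always available. Before any token leaves node $j$, that node has collected $x(\delta^-(j))$ tokens of type 1, plus $k$ if $j=s$. By flow conservation this number equals $x(\delta^+(j))$, plus $k$ if $j=t$. So there are enough for the arcs leaving $j$, and none is left behind unless $j=t$. The same holds for type 2, with $z$ and $k+1$ in place of $x$ and $k$.

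These moves thus lead from $s_H$ to $t_H$. The move across $a$ has length $c_a(f'_a)$, so their total length is $c(f')$. Therefore

$$c(f^*)\le b(P^*)\le c(f')\le c(f).$$

As $f$ was arbitrary, $f^*$ is optimal. Taking $f=f^*$ gives $c(f^*)=b(P^*)$. $\square$

The graph $H$ has $|V|^{2k+1}$ nodes and at most $(|V|+|A|)^{2k+1}$ arcs, all of nonnegative length. Dijkstra's algorithm therefore solves OFOC in polynomial time for bounded $\lfloor d/C\rfloor$.

**Remark 2.1.** In [3] the route of each token is treated as a path, and $P_i^*(a)$ is its $0$–$1$ incidence vector. For paths this agrees with our definition. If a route repeats a node, deleting its closed subwalks turns it into a path. This preserves the value of $f^*$ and increases no coordinate, so the solution remains optimal.

As an illustration, take the instance of [3, Fig. 2], with $C=10$, $d=17$ and the following costs.

| $a$ | $(s,1)$ | $(s,2)$ | $(1,2)$ | $(1,t)$ | $(2,t)$ |
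|---|---|---|---|---|---|
| $w_a$ | 10 | 0 | 0 | 0 | 10 |
| $p_a$ | 1 | 2 | 0 | 2 | 1 |

Let $x$ be the unit flow on the path $s,1,2,t$, and let $z$ be the sum of the unit flows on $s,1,t$ and $s,2,t$. The flow $3x+7z$ costs $68$. Loading the arcs in the order of the table gives the path

$$(s,s,s),\ (1,1,s),\ (1,1,2),\ (2,1,2),\ (2,t,2),\ (t,t,t),$$

of length $20+14+0+14+20=68$.

**Remark 2.2.** The timing of the moves matters. The proof in [3] advances every token that has not reached $t$ by one arc per move, and asserts that each arc of the flow is then loaded exactly once. In the example, this rule gives $(s,s,s),(1,1,2),(2,t,t),(t,t,t)$. That path pays twice for the batch on $(2,t)$ and has length $78$. Tokens must sometimes wait, as they do in the worked example of [3], and the topological order supplies a correct schedule in general.

## 3. The two-facility problem with flow costs

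In the two-facility, one-commodity problem (TFOC), arc $a$ offers single units of capacity at price $w_a^1\ge0$ and batches of $C$ units at price $w_a^2\ge0$. With flow costs $p_a\ge 0$, the objective is $\hat c(f)=\sum_a\hat c_a(f_a)$, where

$$\hat c_a(q)=p_aq+\min\{w_a^1y^1+w_a^2y^2:\ y^1+Cy^2\ge q,\ \ y^1,y^2\in\mathbb Z_+\}.$$

As in [3], we take $C$ and $d$ to be integers. The case $p=0$ of the next result is [3, Theorem 4.1].

**Theorem 3.1.** *Let $C$ and $d=kC+r$ be integers with $0<r<C$, and give the arcs of $H$ the lengths $b_e=\hat c(f^e)$. Define $f^*$ from a shortest path from $s_H$ to $t_H$ as in Theorem 2.1. Then $f^*$, with the cheapest capacities that carry it, is optimal for TFOC.*

**Proof.** The proof of Theorem 2.1 uses only (1) and Proposition 2.1. The functions $\hat c_a$ satisfy (1), so it suffices to prove Proposition 2.1 for $\hat c$.

Form an OFOC instance, with cost function $c$, by replacing each arc $a$ with two parallel arcs. The arc $a_1$ has batch cost $0$ and flow cost $p_a+w_a^1$. The arc $a_2$ has batch cost $w_a^2$ and flow cost $p_a$.

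Let $f$ be a flow of value $d$ in $G$, and let $(y^1,y^2)$ be the cheapest capacities for it. Put $\min\{f_a,Cy_a^2\}$ units on $a_2$, and put the rest of $f_a$, which is at most $y_a^1$, on $a_1$. The resulting flow $g$ satisfies $c(g)\le\hat c(f)$. Proposition 2.1 gives an acyclic flow $g'=(C-r)x+rz$ with $c(g')\le c(g)$, and $g'$ is integral because $C$ and $r$ are integers.

Merging each pair of parallel arcs turns $g'$ into an acyclic flow $f'$ in $G$ of the required form. We can carry $f'_a$ by buying $g'_{a_1}$ single units and $\lceil g'_{a_2}/C\rceil$ batches. Hence $\hat c(f')\le c(g')\le\hat c(f)$. $\square$

If $C$ divides $d$, the argument at the start of Section 2 applies with the lengths $p_a+\min\{w_a^1,w_a^2/C\}$. Thus, for integer $C$ and $d$ and bounded $\lfloor d/C\rfloor$, TFOC with nonnegative flow costs is solvable in polynomial time.
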